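\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}

\title{\bf Feedback Linearization of a Transport PDE\\ with Non-Volterra Nonlocal Nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krstic recently proved that the boundary-controlled equation $u_t=u_x+F[u]$ can be locally linearized by feedback, and stabilized in $L^2$ at every exponential rate, when $F$ is a convergent spatial Volterra series. We remove both the Volterra structure and the analyticity. Let $F$ be any $C^1$ map from a neighborhood of the origin in $L^2(0,1)$ into $C[0,1]$, with $F[0]=0$. We show that a static boundary feedback can make the closed loop locally diffeomorphic to pure transport if and only if $DF[0]$ passes the Fattorini--Hautus test. The test is automatic when $F$ has no linear part. If it fails, even open-loop inputs cannot achieve every exponential rate. When $F$ is globally Lipschitz into $C[0,1]$, with $L^2$ Lipschitz constant at most $\pi/2$, the linearization is global, and $\pi/2$ cannot be increased.

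We also determine when one local diffeomorphism linearizes the plant for all inputs. This happens exactly when the test is passed and a scalar functional of two states is additively separable. The result is a counterpart, for this PDE, of the rank-and-involutivity theorem for ODEs.
\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
For control-affine ODEs, feedback linearizability is decided by a rank condition and an involutivity condition \cite{JR,HSM}. Strict-feedback systems satisfy both because they are triangular. For PDEs the corresponding triangular structure is spatial causality: the nonlinearity at $x$ depends only on the state on $(0,x)$. Under this assumption, Vazquez and Krstic \cite{VK} linearized a class of parabolic equations, and Krstic \cite{K} a class of hyperbolic ones, by summing Volterra series. Already the nonlinearity $\frac12(\int_0^1u)^2$ is outside that framework. For the equation of \cite{K}, this paper replaces triangularity by conditions that are necessary and sufficient.

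\paragraph{Problem formulation.}
Let $H=L^2(0,1)$, with norm $\|\cdot\|$ and bilinear pairing $\langle p,q\rangle=\int_0^1pq$. Let $B_R$ be the open ball of radius $R$ about the origin, with $B_\infty=H$. We write $u(t)$ for $u(\cdot,t)$. The plant is
\begin{equation}\label{plant}
u_t(x,t)=u_x(x,t)+F[u(t)](x),\qquad u(1,t)=U(t),\qquad u(0)=u_0\in H .
\end{equation}

\begin{assumption}\label{ass}
$F$ maps an open neighborhood of $0\in H$ into $C[0,1]$, satisfies $F[0]=0$, and is Fr\'echet $C^k$ for some $k\in\{1,2,\dots,\infty,\omega\}$, where $C^\omega$ means analytic.
\end{assumption}

This assumption is in force throughout. It covers the Volterra series of \cite{K}, series of Fredholm type, and operators such as $f\big(x,\int_0^1g(x,\xi)u(\xi)\,d\xi\big)$ with $f\in C^1$, $f(x,0)=0$ and $g$ continuous. As in \cite{K}, pointwise terms such as $u(x)^2$ are not covered.

We look for a transformation and a feedback
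\begin{equation}\label{design}
w=\T[u]:=u-K[u],\qquad U(t)=K[u(t)](1),
\end{equation}
that take \eqref{plant} to
\begin{equation}\label{target}
w_t=w_x,\qquad w(1,t)=0 .
\end{equation}
The solution of \eqref{target} is $w(t)=S(t)w(0)$, where $S(t)$ is the left shift by $t$, filled in with zeros. Its adjoint $S^*(t)$ is the right shift. With $G:=DF[0]$, regarded as an operator on $H$, the Fattorini--Hautus test reads
\begin{equation}\label{rank}\tag{R}
\mu\in\C,\quad \varphi\in H^1_0((0,1);\C),\quad \varphi'+\mu\varphi=G^*\varphi
\quad\Longrightarrow\quad\varphi=0 .
\end{equation}
Equivalently, $(\mu-\partial_x-G)H^1$ is dense in $L^2$ for every $\mu\in\C$. We call \eqref{rank} the rank condition. It holds when $G=0$. It fails, for instance, for $Gu=\langle u,\varphi'\rangle\varphi$ with $\varphi=\sqrt2\sin\pi x$.

\paragraph{Summary of the approach and results.}
Under \eqref{rank}, any two small states $a,b$ are joined in unit time by exactly one small trajectory. Let $J(a,b)$ be the integral of the nonlinearity along the characteristic that crosses the whole domain during this time. The feedback is $U=-J(u,0)$. The transformed state is the future of the output $u(0,t)-J(0,u(t))$. We prove the following.
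\begin{enumerate}
\item The design \eqref{design} exists locally, with the smoothness of $F$, if and only if \eqref{rank} holds. The same condition is necessary for the exponential estimates of \cite[Theorem~3]{K}, whatever the inputs (Theorem~\ref{main}).
\item If $F:H\to C[0,1]$ is globally Lipschitz, the design is global in two cases: the $L^2$ Lipschitz constant is at most $\pi/2$, or $F$ is a small enough perturbation of a Lipschitz Volterra operator (Corollary~\ref{global}). The constant $\pi/2$ is sharp (Theorem~\ref{sharp}).
\item A local diffeomorphism linearizes the plant for all inputs if and only if \eqref{rank} holds and $J(a,b)=J(a,0)+J(0,b)$ near the origin. Under \eqref{rank}, a failure of this identity rules out even homeomorphisms (Theorem~\ref{exact}).
\end{enumerate}

\paragraph{Relation to work on nonlinear hyperbolic PDEs.}
The closest result is \cite[Theorem~3]{K}. It gives local exponential stability for Volterra series with factorially bounded kernels, and its proof implies extinction at time one. The sequels treat truncated \cite{K1}, neural-operator \cite{K2} and adaptive \cite{K3} controllers, all for Volterra plants.

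Prescribing the value at the uncontrolled boundary and integrating back along a characteristic is the idea of the predictive controllers of Strecker, Aamo and Cantoni \cite{SA,SAC}. In \cite{SA} it gives global minimum-time stabilization of $2\times2$ systems with globally Lipschitz nonlinearities. That method needs the state ahead of the characteristic to be independent of future inputs. This fails for non-Volterra $F$, so we replace prediction by a two-point problem in time. Obtaining a feedback from a problem with zero terminal state is familiar from receding-horizon control \cite{MM}. Using a time window of an output as the state comes from flatness-based canonical forms \cite{WR}. Lyapunov conditions for global exponential stability with nonlocal Lipschitz sources are given by Hayat \cite{Hay}.

\paragraph{Relation to work on linear Fredholm terms.}
Linear Volterra terms were treated in \cite{KS}, and small linear Fredholm terms in \cite{BK}. For kernels that are $H^1$ on each side of the diagonal, Coron, Hu and Olive \cite{CHO} proved that stabilizability in time one is equivalent to exact controllability in time one. Their Fredholm transformation is built from an open-loop control problem, and it is the linear predecessor of ours. They reduced controllability in time one to \eqref{rank} for kernels depending only on $x$, and conjectured this reduction in general. See \cite{DO} for the Fattorini--Hautus test under compact perturbations. The linear fact that we need is proved in the appendix.

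\paragraph{Relation to feedback linearization for ODEs.}
Kazantzis and Kravaris \cite{KK} observed that linearizing a single closed loop does not require the involutivity conditions of \cite{JR,HSM}. Theorem~\ref{main} is a result of the first kind, and Theorem~\ref{exact} is the analog of \cite{JR,HSM}. The two notions agree on the class of \cite{K}, and they differ for $F[u]=\frac12(\int_0^1u)^2$.

\paragraph{Organization of the paper.}
Section~\ref{s:rep} sets up the two-point problem, which is solved locally in Section~\ref{s:local} and globally in Section~\ref{s:global}. Sections~\ref{s:direct} and~\ref{s:inverse} construct the transformation and its inverse. The main result is in Section~\ref{s:main}, the involutivity condition in Section~\ref{s:exact}, and two examples in Section~\ref{s:examples}.

\section{Trajectories and Integral Representation}\label{s:rep}

A \emph{trajectory} on $[0,T]$ with input $U\in L^2(0,T)$ is a curve $u\in C([0,T];H)$ in the domain of $F$ such that, for all $t$ and almost all $x$,
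\begin{equation}\label{char}
u(x,t)=\begin{cases}
u_0(x+t)+\int_0^tF[u(s)](x+t-s)\,ds,&x+t<1,\\[3pt]
U(x+t-1)+\int_{x+t-1}^tF[u(s)](x+t-s)\,ds,&x+t>1.
\end{cases}
\end{equation}
Setting $x=0$ on the right defines the output $Y(t)=u(0,t)$, an element of $L^2(0,T)$. The curve $u$ determines $U$ and $Y$. This is the usual weak solution: for $\varphi\in H^1(0,1)$,
\begin{equation}\label{weak}
\tfrac{d}{dt}\langle u,\varphi\rangle=U\varphi(1)-Y\varphi(0)-\langle u,\varphi'\rangle+\langle F[u],\varphi\rangle .
\end{equation}
Trajectories can be shifted in time, restricted and concatenated. The reflection $(x,t)\mapsto(1-x,T-t)$ turns them into trajectories of a plant of the same form and exchanges $U$ and $Y$.

\begin{lemma}[Forward and backward well-posedness]\label{wp}
Let $F:H\to C[0,1]$ and $\kappa:H\to\R$ be Lipschitz. For $a\in H$ and $v\in L^2(0,T)$ there is a unique trajectory with $u(0)=a$ and $U=\kappa(u)+v$. The map $(a,v)\mapsto u\in C([0,T];H)$ is Lipschitz. The same holds for the conditions $u(T)=a$ and $Y=\kappa(u)+v$.
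\end{lemma}

\begin{proof}
Insert $u_0=a$ and $U=\kappa(u)+v$ in \eqref{char}. At time $t$, the right-hand sides for $(a,v,u)$ and $(\tilde a,\tilde v,\tilde u)$ differ in $H$ by at most
\[
\|a-\tilde a\|+\|v-\tilde v\|_{L^2(0,T)}+c\Big(\int_0^t\|u(s)-\tilde u(s)\|^2ds\Big)^{1/2},
\]
where $c$ depends on $T$ and the Lipschitz constants. After squaring, Picard iteration and Gr\"onwall's inequality apply. The backward statement follows by reflection.
\end{proof}

A Lipschitz map on a ball extends to a Lipschitz map on $H$, by passing to the closed ball and composing with the projection onto it. We use this extension when applying Lemma~\ref{wp} locally.

Now take $T=1$. Let $X=C([0,1];H)$, with open balls $X_R$, and let $\Pi_t$ be multiplication by the indicator of $(0,1-t)$. Characteristics with $x+t<1$ meet the line $t=0$, and those with $x+t>1$ meet the line $t=1$. Hence $u\in X$ is a trajectory from $a$ to $b$ if and only if
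\begin{equation}\label{bvp}
\E(u):=u-\Gamma F[u]=e_{a,b},\qquad e_{a,b}(t):=S(t)a+S^*(1-t)b,
\end{equation}
where $F$ acts at each time and
\begin{equation}\label{Gamma}
(\Gamma g)(t):=\int_0^tS(t-s)\Pi_sg(s)\,ds-\int_t^1S^*(s-t)(I-\Pi_s)g(s)\,ds .
\end{equation}
The input of a solution of \eqref{bvp} is $U(t)=b(t)-\int_t^1F[u(s)](1+t-s)\,ds$. The first integral in \eqref{Gamma} is supported in $[0,1-t]$ and the second in $[1-t,1]$. Moreover,
\begin{equation}\label{Gnorm}
\|\Gamma g\|_X\le\int_0^1\|g(s)\|\,ds .
\end{equation}

\section{Two-Point Problem: Local Solvability}\label{s:local}

The following definition lets us treat the local and global designs together.

\begin{definition}
A pair $(R,M)$, with $0<R\le\infty$ and $1\le M<\infty$, is \emph{admissible} if $F:B_R\to C[0,1]$ is $C^k$ and Lipschitz, and $\E$ maps $X_R$ bijectively onto an open set containing $X_{R/M}$, with an $M$-Lipschitz inverse.
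\end{definition}

\begin{lemma}[Linearized two-point problem]\label{linear}
If \eqref{rank} holds, then $I-\Gamma G$ is invertible on $X$.
\end{lemma}

The proof is in Appendix~\ref{app}. For $G=0$, the case of \cite{K}, there is nothing to prove.

\begin{proposition}[Local solvability]\label{localsolv}
If \eqref{rank} holds, an admissible pair exists. If $G=0$ and $F:B_R\to C[0,1]$ is $\frac12$-Lipschitz, then $(R,2)$ is admissible.
\end{proposition}

\begin{proof}
Let $N=\max\{1,\|(I-\Gamma G)^{-1}\|\}$. By continuity of $DF$, there is $R>0$ such that $F-G:B_R\to C[0,1]$ has Lipschitz constant at most $1/(2N)$. Write
\[
\E=(I-\Gamma G)(I-Q),\qquad Q=(I-\Gamma G)^{-1}\Gamma(F-G).
\]
By \eqref{Gnorm}, $Q$ is $\frac12$-Lipschitz on $X_R$, and $Q(0)=0$. By the contraction principle, $I-Q$ maps $X_R$ bijectively onto an open set containing $X_{R/2}$, with a $2$-Lipschitz inverse. Thus $(R,2N)$ is admissible. If $G=0$, then $N=1$.
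\end{proof}

\section{Global Solvability}\label{s:global}

We call an operator $V$ \emph{Volterra} if $\Pi_tV[u]=\Pi_tV[\Pi_tu]$ for all $u$ and all $t\in[0,1]$. No series expansion is implied.

\begin{proposition}[Global solvability]\label{globalsolv}
Let $F:H\to C[0,1]$ be $C^k$ and globally Lipschitz. Suppose that one of the following holds.
\begin{enumerate}[label=\textup{(\roman*)}]
\item As a map $H\to H$, $F$ has Lipschitz constant $L\le\pi/2$.
\item $F=F_1+F_2$, where $F_1,F_2:H\to H$ have Lipschitz constants $L_1,L_2$, the operator $F_1$ is Volterra, and $L_2<e^{-2L_1}$.
\end{enumerate}
Then $(\infty,M)$ is admissible for some $M$.
\end{proposition}

\begin{proof}
We must show that $u=e+\Gamma F[u]$ has a unique solution for each $e\in X$, and that it is a Lipschitz function of $e$.

\emph{Case (i).} Let $\|\cdot\|_2$ be the norm of $L^2((0,1)^2)$, and let $\Lambda>0$ be a Lipschitz constant of $F:H\to C[0,1]$. The characteristic $x+t=c$ spends time $1-|c-1|$ in the unit square. Along it, $\Gamma g$ has derivative $g$ and vanishes at one end. Wirtinger's inequality gives
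\[
\|\Gamma g\|_2^2\le\frac4{\pi^2}\iint\big(1-|x+t-1|\big)^2g^2\,dx\,dt .
\]
For $0<\eta<1$, the weight is at most $(1-\eta)^2+2\eta\mathbf 1_{\{|x+t-1|<\eta\}}$. Take $g=F[u]-F[\tilde u]$ and $z=u-\tilde u$. Then
\[
\|g\|_2^2\le L^2\|z\|_2^2,\qquad \iint_{|x+t-1|<\eta}g^2\le2\eta\Lambda^2\|z\|_2^2 .
\]
With $\eta=1/(1+4\Lambda^2)$ we obtain
\[
\|\Gamma g\|_2^2\le\big((1-\eta)^2+4\eta^2\Lambda^2\big)\|z\|_2^2=(1-\eta)\|z\|_2^2 .
\]
So the equation has a unique solution in $L^2((0,1)^2)$, Lipschitz in $e$. By \eqref{Gnorm} this solution lies in $X$, and two solutions satisfy $\|u-\tilde u\|_X\le\|e-\tilde e\|_X+L\|u-\tilde u\|_2$.

\emph{Case (ii).} First let $F_2=0$. With $p(t)=\Pi_tu(t)$, the equation is equivalent to the pair
\begin{align}
p(t)&=\Pi_te(t)+\int_0^tS(t-s)\Pi_sF_1[p(s)]\,ds,\label{lower}\\
u(t)&=p(t)+(I-\Pi_t)e(t)-\int_t^1S^*(s-t)(I-\Pi_s)F_1[u(s)]\,ds.\label{upper}
\end{align}
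Picard iteration solves \eqref{lower} forward and then \eqref{upper} backward, uniquely. Let $d=\|e-\tilde e\|_X$. Gr\"onwall's inequality gives $\|p(t)-\tilde p(t)\|\le e^{L_1t}d$. The integrals in \eqref{lower} therefore differ by at most $(e^{L_1}-1)d$, and the terms $p(t)+(I-\Pi_t)e(t)$ differ by at most $e^{L_1}d$. A second use of Gr\"onwall's inequality gives $\|u-\tilde u\|_X\le e^{2L_1}d$.

For general $F_2$, the equation reads $u=(I-\Gamma F_1)^{-1}(e+\Gamma F_2[u])$. Its right-hand side is a contraction on $X$ with ratio $L_2e^{2L_1}<1$, and is Lipschitz in $e$.
\end{proof}

\section{Backstepping Transformation}\label{s:direct}

We use two facts from calculus. The first is that composition with a $C^k$ map is a $C^k$ operation on continuous curves over $[0,1]$, in the supremum norm. This is the omega lemma \cite[Section~2.4]{AMR}; for $k=\omega$, apply it to a holomorphic extension. The second is the following.

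\begin{lemma}[Smoothness of Lipschitz inverses]\label{smooth}
A $C^k$ bijection $\Phi$ between open subsets of Banach spaces that has a Lipschitz inverse is a $C^k$ diffeomorphism.
\end{lemma}

\begin{proof}
The derivative $D\Phi(u)$ is bounded below, so it is injective with closed range. For any $e$, the vectors $z_\varepsilon=\varepsilon^{-1}\big(\Phi^{-1}(\Phi(u)+\varepsilon e)-u\big)$ stay bounded as $\varepsilon\to0$, and hence $D\Phi(u)z_\varepsilon\to e$. Thus $D\Phi(u)$ is onto, and the inverse function theorem applies.
\end{proof}

Fix an admissible pair and put $r=R/(2M)$. For $a,b\in B_r$ we have $\|e_{a,b}\|_X<R/M$. Therefore $u_{a,b}:=\E^{-1}(e_{a,b})$ is defined, and it is the only trajectory in $B_R$ that joins $a$ to $b$ in unit time. It is Lipschitz and $C^k$ in $(a,b)$, and
\begin{equation}\label{bound}
\|u_{a,b}\|_X\le M(\|a\|+\|b\|).
\end{equation}
Define the Lipschitz $C^k$ functionals
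\begin{equation}\label{J}
J(a,b):=\int_0^1F[u_{a,b}(s)](1-s)\,ds,\qquad \kappa(a):=-J(a,0),\qquad h(b):=J(0,b).
\end{equation}
They vanish at the origin, and near the origin they do not depend on the admissible pair. By \eqref{char} and uniqueness, every trajectory in $B_r$ satisfies the \emph{matching identity}
\begin{equation}\label{match}
Y(t+1)-U(t)=J\big(u(t),u(t+1)\big)
\end{equation}
for almost every $t$ such that $[t,t+1]$ lies in its time interval.

Let $u_a$ be $u_{a,0}$ continued by zero for $t\ge1$. This is a trajectory because $F[0]=0$. Let $Y_a$ be its output. The set
\[
\Omega:=\{a\in B_r:\ u_{a,0}\in X_r\}
\]
is open and contains $B_{r/M}$. On it we define
\begin{equation}\label{K}
K[a](x):=h\big(u_a(x)\big)-\int_0^xF[u_a(s)](x-s)\,ds,\qquad x\in[0,1],
\end{equation}
where $u_a(x)$ is the state at time $x$. The map $K:\Omega\to C[0,1]$ is Lipschitz and $C^k$, with $K[0]=0$. From $u_a(1)=0$ and \eqref{char},
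\begin{equation}\label{T}
K[a](1)=\kappa(a),\qquad \T[a](x)=Y_a(x)-h\big(u_a(x)\big).
\end{equation}

\section{Inverse Transformation}\label{s:inverse}

By \eqref{T}, inverting $\T$ amounts to running a feedback loop backward in time. No smallness of $K$ is needed.

\begin{proposition}[Invertibility]\label{inverse}
The map $\T=I-K$ is a bi-Lipschitz $C^k$ diffeomorphism of $\Omega$ onto an open subset of $H$. If $R=\infty$, then $\Omega=\T(\Omega)=H$.
\end{proposition}

\begin{proof}
Restrict $F$ and $h$ to $B_r$ and extend them to Lipschitz maps on $H$. By Lemma~\ref{wp}, each $w\in H$ determines a unique trajectory $u^w\in X$ of the extended plant with
\begin{equation}\label{back}
u^w(1)=0,\qquad Y(t)=h\big(u^w(t)\big)+w(t),
\end{equation}
and $w\mapsto u^w$ is Lipschitz. The set $\mathcal W=\{w:u^w\in X_r\}$ is therefore open.

If $a\in\Omega$, then $u_{a,0}$ solves \eqref{back} with $w=\T[a]$, by \eqref{T}. Hence $w\in\mathcal W$ and $u^w(0)=a$. Conversely, let $w\in\mathcal W$ and $a=u^w(0)$. Then $u^w$ is a trajectory of the original plant in $B_r$ from $a$ to $0$. So $u^w=u_{a,0}$, which gives $a\in\Omega$ and $\T[a]=w$.

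Thus $\T:\Omega\to\mathcal W$ is a bijection with Lipschitz inverse $w\mapsto u^w(0)$, and Lemma~\ref{smooth} applies. If $r=\infty$, both sets equal $H$.
\end{proof}

\section{Main Result: Closed-Loop Linearization and Stability}\label{s:main}

\begin{theorem}[Closed-loop linearization without Volterra structure]\label{main}
Under Assumption~\ref{ass}, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The rank condition \eqref{rank} holds.
\item There are an open neighborhood $\Omega$ of $0\in H$ and a Lipschitz $C^k$ map $K:\Omega\to C[0,1]$, with $K[0]=0$, that have the following properties. The map $\T=I-K$ is a bi-Lipschitz $C^k$ diffeomorphism onto an open set. For every $u_0\in\Omega$, the plant with feedback $U=K[u](1)$ has a unique trajectory in $\Omega$, defined for all $t\ge0$, and
\begin{equation}\label{conj}
\T[u(t)]=S(t)\T[u_0].
\end{equation}
\item For every $\lambda>0$ there are $C_1,C_2>0$ such that, whenever $\|u_0\|<C_1$, some input produces a trajectory with
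\begin{equation}\label{decay}
\|u(t)\|\le C_2e^{-\lambda t}\|u_0\|,\qquad t\ge0 .
\end{equation}
\end{enumerate}
For any admissible pair $(R,M)$, statement \textup{(b)} holds with the operator \eqref{K}. The closed loop then satisfies $u(t)=0$ for $t\ge1$, and it satisfies \eqref{decay} for every $\lambda>0$ with
\begin{equation}\label{const}
C_1=\frac{R}{2M^2},\qquad C_2=Me^\lambda .
\end{equation}
No choice of inputs brings all small initial states to zero in a time shorter than one.
\end{theorem}

\begin{proof}
\emph{Step 1: (a) implies (b).} By Proposition~\ref{localsolv}, it suffices to prove (b) for an arbitrary admissible pair. The properties of $\T$ are given by Proposition~\ref{inverse}.

Let $a=u_0\in\Omega$. The trajectory $u_a$ lies in $B_r$, and its state and output vanish after time one. By \eqref{match}, its input is
\[
U(t)=-J(u_a(t),0)=\kappa(u_a(t))\qquad\text{for almost every }t>0 .
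\]
For each $t\ge0$, the shifted curve $u_a(t+\cdot)$ is a trajectory in $B_r$ from $u_a(t)$ that vanishes from time one on. Uniqueness in the two-point problem gives
\begin{equation}\label{flow}
u_{u_a(t)}(s)=u_a(t+s),\qquad s\ge0 .
\end{equation}
In particular $u_a(t)\in\Omega$, so $u_a$ is a closed-loop trajectory by \eqref{T}. It is the only one, by Lemma~\ref{wp}.

Put $y(t)=Y_a(t)-h(u_a(t))$. This function equals $\T[a]$ on $(0,1)$ and vanishes for $t>1$. By \eqref{T} and \eqref{flow}, $\T[u_a(t)](x)=y(t+x)$, which is \eqref{conj}. Finally, \eqref{bound} gives $\|u_a(t)\|\le M\|a\|$ on $[0,1]$, and $u_a$ vanishes afterward. Since $B_{r/M}\subset\Omega$, this proves \eqref{const}.

\emph{Step 2: (b) implies (c).} This follows from \eqref{conj}, the bi-Lipschitz property, and $\|S(t)\|\le e^{\lambda(1-t)}$.

\emph{Step 3: (c) implies (a).} Suppose that $\mu$ and $\varphi\ne0$ violate \eqref{rank}. By \eqref{weak}, along any trajectory the function $p(t)=\langle u(t),\varphi\rangle$ satisfies
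\[
p'=\mu p+\langle F[u]-Gu,\varphi\rangle .
\]
Choose $\lambda>|\mu|$ and $a\in H$ with $\langle a,\varphi\rangle\ne0$. Apply (c) to $u_0=\varepsilon a$. The trajectory is $O(\varepsilon)$ uniformly in time, so the last term is uniformly $o(\varepsilon)$. For fixed $t$ it follows that $p(t)/\varepsilon\to e^{\mu t}\langle a,\varphi\rangle$ as $\varepsilon\downarrow0$. Hence
\[
e^{t\operatorname{Re}\mu}|\langle a,\varphi\rangle|\le C_2e^{-\lambda t}\|a\|\,\|\varphi\|,\qquad t\ge0,
\]
which is false for large $t$.

\emph{Step 4: Minimal time.} If $u(\tau)=0$ for some $\tau<1$, the first line of \eqref{char} shows that $u_0$ agrees almost everywhere on $(\tau,1)$ with a continuous function. There are arbitrarily small $u_0\in H$ without this property.
\end{proof}

\begin{corollary}[Global linearization]\label{global}
Under the hypotheses of Proposition~\ref{globalsolv}, $\T$ is a bi-Lipschitz $C^k$ diffeomorphism of $H$ onto $H$, and the feedback $\kappa$ is globally Lipschitz. For every $u_0\in H$, the closed loop satisfies \eqref{conj} and \eqref{decay} and vanishes for $t\ge1$.
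\end{corollary}

\begin{proof}
Apply Proposition~\ref{inverse} and Theorem~\ref{main} with $R=\infty$.
\end{proof}

For series nonlinearities, the constants can be written directly in terms of the plant data.

\begin{corollary}[Fredholm series]\label{series}
Let
\[
F[u](x)=\sum_{n\ge2}\int_{(0,1)^n}f_n(x,\xi)\,u(\xi_1)\cdots u(\xi_n)\,d\xi,
\]
where $x\mapsto f_n(x,\cdot)\in L^2((0,1)^n)$ is continuous with norm at most $D_f\rho_f^{1-n}$, for some $D_f,\rho_f>0$. Then Theorem~\ref{main}\textup{(b)} holds with $K$ analytic, and the closed loop satisfies \eqref{decay} with
\[
C_1=\frac{\rho_f}8\bigg(1-\sqrt{\frac{2D_f}{1+2D_f}}\bigg),\qquad C_2=2e^\lambda .
\]
\end{corollary}

\begin{proof}
By the Cauchy--Schwarz inequality, the $n$th term comes from an $n$-linear map into $C[0,1]$ of norm at most $D_f\rho_f^{1-n}$. So $F$ is analytic on $B_{\rho_f}$ and $G=0$. The Lipschitz constant of $F$ on $B_R$ is at most $D_f\big((1-R/\rho_f)^{-2}-1\big)$, which equals $\frac12$ for $R=8C_1$. By Proposition~\ref{localsolv}, $(R,2)$ is admissible.
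\end{proof}

\begin{remark}[The Volterra series of \cite{K}]
Assumption~1 of \cite{K} concerns continuous kernels bounded by $n!D_f\rho_f^{1-n}$ on the simplices $0\le\xi_n\le\dots\le\xi_1\le x$. Symmetrization turns them into kernels supported in $(0,x)^n$ and bounded by $D_f\rho_f^{1-n}$. Every plant in \cite[Theorem~3]{K} is therefore covered by Corollary~\ref{series}. For the example $F[u](x)=\frac12(\int_0^xu)^2$ of that paper, the quadratic part of \eqref{K} is $-\frac12\int_0^x(\int_s^xa)^2ds$. Its simplex kernel is $-\xi_2$, as found there.
\end{remark}

\section{Analogy with Finite Dimensions: An Involutivity Condition}\label{s:exact}

Theorem~\ref{main} concerns one closed loop. The classical problem asks for coordinates in which the plant is linear for every input.

\begin{definition}
A homeomorphism $\Psi:\mathcal V\to\mathcal V'$ between open neighborhoods of $0\in H$, with $\Psi(0)=0$, \emph{exactly linearizes} the plant if the following holds. A curve $u$ in $\mathcal V$ is a trajectory of \eqref{plant} for some input if and only if $\Psi(u)$ is a trajectory of $w_t=w_x$ for some input.
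\end{definition}

\begin{theorem}[Rank and involutivity]\label{exact}
Let Assumption~\ref{ass} and \eqref{rank} hold. The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Some homeomorphism exactly linearizes the plant.
\item For all sufficiently small $a,b\in H$,
\begin{equation}\label{inv}\tag{I}
J(a,b)=J(a,0)+J(0,b).
\end{equation}
\item The $C^k$ diffeomorphism $\T$ defined by \eqref{K}, restricted to a small ball, exactly linearizes the plant, and the inputs are related by $w(1,t)=U(t)-K[u(t)](1)$.
\end{enumerate}
Consequently, under Assumption~\ref{ass} alone, the plant is exactly linearizable by a $C^1$ diffeomorphism if and only if \eqref{rank} and \eqref{inv} hold.
\end{theorem}

\begin{proof}
Clearly (iii) implies (i).

\emph{Step 1: (i) implies (ii).} Let $a,b$ be small, and put $p=u_a$ and $q=u_{0,b}$. For $0\le\varepsilon<1$ and $0\le t\le1$, define
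\[
u^\varepsilon(t)=\Psi^{-1}\big(\Psi(p(t+\varepsilon))+\Psi(q(t))\big).
\]
By \eqref{bound}, if $a,b$ are small enough, this is defined, lies in $B_r$, and is jointly continuous in $(\varepsilon,t)$. Since $w_t=w_x$ is linear, each $u^\varepsilon$ is a trajectory of the plant. Since $q(0)=0$ and $p(1)=0$,
\[
u^\varepsilon(0)=p(\varepsilon),\qquad u^\varepsilon(1-\varepsilon)=q(1-\varepsilon).
\]
In particular $u^0=u_{a,b}$.

For a trajectory $u$ and $\varepsilon>0$, consider the continuous function
\[
I_\varepsilon[u](x)=\int_0^{1-\varepsilon}F[u(s)](x+1-\varepsilon-s)\,ds,\qquad0\le x\le\varepsilon .
\]
By \eqref{char}, it equals $u(x,1-\varepsilon)-u(x+1-\varepsilon,0)$ almost everywhere. Thus, for almost every $x\in(0,\varepsilon)$,
\begin{align*}
I_\varepsilon[u^\varepsilon](x)&=q(x,1-\varepsilon)-p(x+1-\varepsilon,\varepsilon),\\
I_\varepsilon[p(\cdot+\varepsilon)](x)&=-p(x+1-\varepsilon,\varepsilon),\\
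I_\varepsilon[q](x)&=q(x,1-\varepsilon).
\end{align*}
So $I_\varepsilon[u^\varepsilon]=I_\varepsilon[p(\cdot+\varepsilon)]+I_\varepsilon[q]$, and by continuity this holds at every point of $[0,\varepsilon]$. Take $x=\varepsilon$ and let $\varepsilon\downarrow0$. The integrands are jointly continuous in $(\varepsilon,s)$, and the limit is \eqref{inv}.

\emph{Step 2: Under (ii), $\T$ maps trajectories to trajectories.} Let \eqref{inv} hold on $B_\delta\times B_\delta$, with $\delta\le r$, and put $\mathcal V=B_{\delta/M}\subset\Omega$. For trajectories in $B_\delta$, the matching identity \eqref{match} becomes
\begin{equation}\label{flat}
Y(s+1)-h\big(u(s+1)\big)=U(s)-\kappa\big(u(s)\big).
\end{equation}
Let $u$ be a trajectory in $\mathcal V$ on $[0,T]$. Extend it to $[-1,T]$ by placing $u_{0,u(0)}$ before it, and set $v=U-\kappa(u)\in L^2(-1,T)$.

Fix $t\in[0,T]$. Form a new trajectory by following $u$ on $[-1,t]$ and then $u_{u(t)}$. It stays in $B_\delta$ by \eqref{bound}. Apply \eqref{flat} to it at $s=t+x-1$, with $0<x<1$. The left side is $\T[u(t)](x)$, by \eqref{T}. The right side is $v(t+x-1)$, because $s<t$. Hence
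\[
\T[u(t)](x)=v(t+x-1).
\]
This says that $\T[u]$ is a trajectory of $w_t=w_x$ with input $v$.

\emph{Step 3: The converse direction in (iii).} Let $w$ be a trajectory of $w_t=w_x$ in $\T(\mathcal V)$ on $[0,T]$, with input $v$. Use Lemma~\ref{wp} to solve the extended plant with $U=\kappa(u)+v$ and $u(0)=\T^{-1}[w(0)]$. By Step~2, $u=\T^{-1}[w]$ as long as $u$ stays in $\mathcal V$. The values of $\T^{-1}[w]$ form a compact subset of $\mathcal V$, so $u$ never leaves $\mathcal V$. This proves (iii).

\emph{Step 4: The last assertion.} It remains to show that an exactly linearizing $C^1$ diffeomorphism $\Psi$ forces \eqref{rank}. Such a map is bi-Lipschitz near the origin. For small $u_0$, the trajectories $\Psi^{-1}(S(t)\Psi(u_0))$ therefore verify Theorem~\ref{main}(c), which implies \eqref{rank}.
\end{proof}

\begin{remark}[Why no such condition appears in \cite{K}]
Let $F$ be Volterra. Equation \eqref{lower}, with $F_1=F$ and $e=e_{a,b}$, shows that $\Pi_su_{a,b}(s)$ does not depend on $b$. For $s<1$, neither does $F[u_{a,b}(s)](1-s)$, by continuity in $x$. So $J(a,b)=J(a,0)$ and $h=0$, and \eqref{inv} holds trivially.
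\end{remark}

\section{Two Examples}\label{s:examples}

\subsection{A plant that is linearizable only in closed loop}

\begin{proposition}\label{example}
Let $F[u]=\frac12\big(\int_0^1u\big)^2$. Then Theorem~\ref{main}\textup{(b)} holds with $K$ analytic and $\Omega\supset B_{1/16}$. No homeomorphism exactly linearizes this plant.
\end{proposition}

\begin{proof}
Here $G=0$ and $F$ is $\frac12$-Lipschitz on $B_{1/2}$, so $(\frac12,2)$ is admissible. This proves the first claim. Integrating \eqref{bvp} in $x$ gives a scalar equation for $m(t)=\int_0^1u_{a,b}(x,t)\,dx$:
\begin{equation}\label{scalar}
m(t)=\int_t^1a+\int_0^tb+\frac{1-t}2\int_0^tm^2-\frac t2\int_t^1m^2,
\qquad J(a,b)=\frac12\int_0^1m^2 .
\end{equation}
For the constant states $(a,b)=(\varepsilon,\varepsilon)$, $(\varepsilon,0)$ and $(0,\varepsilon)$, the function $m$ equals $\varepsilon$, $\varepsilon(1-t)$ and $\varepsilon t$ respectively, up to $O(\varepsilon^2)$. Therefore
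\[
J(\varepsilon,\varepsilon)-J(\varepsilon,0)-J(0,\varepsilon)=\Big(\frac12-\frac16-\frac16\Big)\varepsilon^2+O(\varepsilon^3),
\]
and \eqref{inv} fails. Theorem~\ref{exact} gives the second claim.
\end{proof}

The feedback for this plant is $U=-\frac12\int_0^1m^2$, where $m$ is the small solution of \eqref{scalar} with $b=0$ and $a$ equal to the current state.

\subsection{Sharpness of the constant $\pi/2$}

A global version of \eqref{conj} would bring every state to zero at time one. The next result shows that this can fail as soon as $L>\pi/2$.

\begin{theorem}[Sharp Lipschitz threshold]\label{sharp}
For every $L>\pi/2$ there is a globally Lipschitz $C^\infty$ map $F:H\to C[0,1]$ with the following properties. It vanishes near the origin and is $L$-Lipschitz as a map $H\to H$. For $\alpha>6L$, no input steers the constant state $u_0=-\alpha$ to zero at time one.
\end{theorem}

\begin{proof}
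\emph{Step 1: The nonlinearity.} Choose $\vartheta\in(0,1)$ and then $\varepsilon>0$ so small that
\[
\nu:=\frac{\sin\pi\vartheta}{\pi\vartheta},\qquad\omega:=\nu L
\qquad\text{satisfy}\qquad\frac\pi{2\omega}\le1-6\varepsilon .
\]
Extend states by zero to $\R$, and let $\bar u(x)$ be the average of $u$ over $(x-\vartheta\varepsilon,x+\vartheta\varepsilon)$. Averaging is a symmetric contraction on $L^2(\R)$, and it is bounded from $L^2(\R)$ into the bounded continuous functions. Take $\sigma\in C^\infty(\R)$ with $\sigma=0$ on $(-\infty,1]$, $0\le\sigma'\le1$ and $\sigma(s)\ge s-2$. Set
\[
F[u](x)=L\Big(1-\sqrt{1+\sigma\big(\bar u(x+3\varepsilon)\big)^2+\sigma\big(-\bar u(x-3\varepsilon)\big)^2}\,\Big).
\]
This map is smooth and globally Lipschitz into $C[0,1]$, and it vanishes near the origin. The function $y\mapsto\sqrt{1+|y|^2}$ is $1$-Lipschitz on $\R^2$, and the curve $s\mapsto(\sigma(s),\sigma(-s))$ has speed at most one. Hence
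\[
\|F[u]-F[v]\|^2\le L^2\int_\R\Big(|\sigma(\bar u)-\sigma(\bar v)|^2+|\sigma(-\bar u)-\sigma(-\bar v)|^2\Big)\le L^2\|u-v\|^2 .
\]
We also have
\begin{equation}\label{signs}
-F[u](x)\ge L\max\big\{0,\ \bar u(x+3\varepsilon)-3,\ -\bar u(x-3\varepsilon)-3\big\}.
\end{equation}

\emph{Step 2: Two moments.} Suppose that a trajectory joins $-\alpha$ to $0$ in unit time, with $\alpha>0$. Since $F\le0$, equation \eqref{bvp} gives
\begin{equation}\label{usign}
u\le-\alpha\quad\text{for }x+t<1,\qquad u\ge0\quad\text{for }x+t>1 .
\end{equation}
Let $\phi(c)=\frac\pi{2\varepsilon}\sin\frac{\pi c}\varepsilon$ on $(0,\varepsilon)$ and $\phi=0$ elsewhere, so that $\int\phi=1$. On $(-\varepsilon,2\varepsilon)$, the function $\phi$ dominates the untruncated sine, and averaging multiplies that sine by $\nu$. Hence $\bar\phi\ge\nu\phi$ on $\R$. For $3\varepsilon\le t\le1-3\varepsilon$, put
\begin{align*}
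\phi_-(x)&=\phi(x+t-1+2\varepsilon),& p(t)&=-\langle u(t),\phi_-\rangle\ge\alpha,\\
\phi_+(x)&=\phi_-(x-3\varepsilon),& q(t)&=\langle u(t),\phi_+\rangle\ge0 .
\end{align*}
The averages $\bar\phi_-$ and $\bar\phi_+$ are supported in $(0,1-t)$ and $(1-t,1)$ respectively. By \eqref{usign},
\[
\langle\bar u,\phi_+\rangle=\langle u,\bar\phi_+\rangle\ge\nu q,\qquad
-\langle\bar u,\phi_-\rangle=-\langle u,\bar\phi_-\rangle\ge\nu p .
\]
The weights $\phi_\pm$ move with the characteristics. So \eqref{char} and \eqref{signs} give
\[
p'=-\langle F[u],\phi_-\rangle\ge\omega q-3L,\qquad
-q'=-\langle F[u],\phi_+\rangle\ge\omega p-3L .
\]

\emph{Step 3: A quarter turn.} Let $\theta=\omega(t-3\varepsilon)$ run from $0$ to $\pi/2$. The corresponding times lie in $[3\varepsilon,1-3\varepsilon]$. The function $W=p\cos\theta-q\sin\theta$ satisfies
\[
W'=(p'-\omega q)\cos\theta+(-q'-\omega p)\sin\theta\ge-6L .
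\]
It starts at a value at least $\alpha$ and, less than one time unit later, ends at a value at most $0$. Therefore $\alpha\le6L$.
\end{proof}

\section{Conclusions}

For the plant \eqref{plant} with a $C^1$ nonlinearity from $L^2$ into $C[0,1]$, local closed-loop linearization needs neither spatial causality nor a series expansion. The rank condition on the linear part is necessary and sufficient. Linearization for all inputs needs exactly one more condition, the identity \eqref{inv}, which spatial causality makes automatic. Among globally Lipschitz nonlinearities, $\pi/2$ is the largest bound on the $L^2$ Lipschitz constant that guarantees global closed-loop linearization.

Theorem~\ref{sharp} concerns the target \eqref{target} and its settling time of one. It does not exclude global stabilization in a longer time. We leave that question open, together with the extension to pointwise nonlinearities and to systems with several speeds.

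\appendix
\section{The Linearized Two-Point Problem}\label{app}

We prove Lemma~\ref{linear}. Spaces are complexified where needed, and $(p\otimes q)f:=\langle f,q\rangle p$. We use the following properties of $\det(I+T)$ for trace-class $T$ \cite[Chapter~3]{Simon}. It is multiplicative, continuous in the trace norm, and holomorphic along holomorphic families. It is nonzero exactly when $I+T$ is invertible, and $\det(I+p\otimes q)=1+\langle p,q\rangle$.

\begin{proof}[Proof of Lemma~\ref{linear}]
\emph{Step 1: Compactness.} For an orthonormal basis $(e_j)$ of $H$ and each $x$, we have $\sum_j|Ge_j(x)|^2\le\|G\|^2_{H\to C[0,1]}$. So $G$ is Hilbert--Schmidt on $H$.

Write \eqref{Gamma} as $\int_0^1\gamma(t,s)g(s)\,ds$. The kernel $\gamma$ has a strongly continuous extension to each of the closed triangles $s\le t$ and $s\ge t$. For a rank-one operator,
\[
\big(\Gamma(p\otimes q)z\big)(t)=\int_0^1\langle z(s),q\rangle\,\gamma(t,s)p\,ds .
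\]
The vectors $\gamma(t,s)p$ lie in a compact subset of $H$, and $t\mapsto\gamma(t,\cdot)p$ is continuous into $L^1(0,1;H)$. By the Arzel\`a--Ascoli theorem, $\Gamma(p\otimes q)$ is compact on $X$. By finite-rank approximation and \eqref{Gnorm}, so is $\Gamma G$. It therefore suffices to show that $z=\Gamma Gz$ implies $z=0$.

\emph{Step 2: Laplace transform.} Such a $z$ is a trajectory of $z_t=z_x+Gz$ with $z(0)=z(1)=0$. Let $U,Y$ be its input and output. Let $Z,\hat U,\hat Y$ be the entire functions obtained from $z,U,Y$ by the transform $\int_0^1e^{-\mu t}(\cdot)\,dt$. By \eqref{weak}, $Z(\mu)$ belongs to $H^1$ and solves $\mu Z-Z_x=GZ$, with values $\hat U$ at $x=1$ and $\hat Y$ at $x=0$. Define
\[
P^+_\mu f(x)=\int_x^1e^{\mu(x-y)}f(y)\,dy,\qquad P^-_\mu f(x)=-\int_0^xe^{\mu(x-y)}f(y)\,dy,
\]
and the entire families
\[
A=I-GP^+_\mu,\qquad\beta=Ge^{\mu(\cdot-1)},\qquad g=GZ .
\]
Then $Z=\hat Ue^{\mu(\cdot-1)}+P^+_\mu g$, and
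\begin{equation}\label{three}
Ag=\hat U\beta,\qquad e^\mu\hat Y=\hat U+\langle g,e^{\mu(1-\cdot)}\rangle,\qquad I-GP^-_\mu=A+\beta\otimes e^{\mu(1-\cdot)} .
\end{equation}

\emph{Step 3: Determinants.} The operators $GP^\pm_\mu$ are products of Hilbert--Schmidt operators. Hence $\Delta_\pm(\mu)=\det(I-GP^\pm_\mu)$ are defined and entire. We claim that
\begin{equation}\label{limit}
\Delta_\pm(\mu)\to1\qquad\text{as }|\mu|\to\infty\text{ with }\pm\operatorname{Re}\mu\ge0 .
\end{equation}
In these half-planes, $P^\pm_\mu$ has Hilbert--Schmidt norm at most one. For $q\in C^1[0,1]$, integration by parts shows that $(p\otimes q)P^\pm_\mu$ has trace norm $O(1/|\mu|)$. Finite sums of such $p\otimes q$ approximate $G$ in Hilbert--Schmidt norm. So $GP^\pm_\mu\to0$ in trace norm, which proves \eqref{limit}.

Wherever $A$ is invertible we have $g=\hat UA^{-1}\beta$. For every $q\in H$ it follows that
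\begin{equation}\label{detid}
\hat U\det(A+\beta\otimes q)=\big(\hat U+\langle g,q\rangle\big)\Delta_+ .
\end{equation}
Taking $q=e^{\mu(1-\cdot)}$ and using \eqref{three} gives an identity of meromorphic functions,
\begin{equation}\label{psi}
\psi:=\frac{\hat U}{\Delta_+}=\frac{e^\mu\hat Y}{\Delta_-}.
\end{equation}

\emph{Step 4: $\psi$ is entire.} Let $\Delta_+(\mu_0)=0$, and work first at $\mu=\mu_0$. Every element of $H^1$ has the form $ce^{\mu(\cdot-1)}+P^+_\mu f$, and $\mu-\partial_x-G$ maps it to $Af-c\beta$. By \eqref{rank}, the space $\operatorname{ran}A+\C\beta$ is dense. It is also closed, so it is all of $H$.

The operator $A$ is Fredholm of index zero and is not invertible. Therefore $\beta\notin\operatorname{ran}A$, and $\ker A$ is spanned by a single vector $g_0$. Fix $q$ with $\langle g_0,q\rangle\ne0$. If $Af+\langle f,q\rangle\beta=0$, then both terms vanish, and so $f=0$. Thus $A+\beta\otimes q$ is invertible at $\mu_0$. By \eqref{detid},
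\[
\psi=\frac{\hat U+\langle g,q\rangle}{\det(A+\beta\otimes q)}
\]
on a punctured neighborhood of $\mu_0$, and the singularity is removable.

\emph{Step 5: Conclusion.} The function $\hat U$ is bounded for $\operatorname{Re}\mu\ge0$, and $e^\mu\hat Y$ is bounded for $\operatorname{Re}\mu\le0$. By \eqref{limit} and \eqref{psi}, the entire function $\psi$ is bounded. It tends to zero as $\mu\to+\infty$, so $\psi=0$ by Liouville's theorem. Hence $U=0$. Since $z(0)=0$, Lemma~\ref{wp} gives $z=0$.
\end{proof}

\end{document}
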